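\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Cut}{\textsc{Cut}}
\newcommand{\Eval}{\textsc{Eval}}

\title{On Complement Harmonically Bounded Cake Cutting:\\ A Simple Proof by Rearranging the Cake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the division of a cake among $n$ agents with additive, non-atomic valuations, accessed through Robertson--Webb queries. Mehra and Psomas introduced Complement Harmonically Bounded (CHB-$n$) allocations, which lie between proportional and envy-free ones, and proved that $O(n^4)$ queries suffice to find a complete one. Their protocol obtains a nearly perfect partition from a subroutine that rests on the necklace splitting theorem, and then uses a reserved residue to reach exact proportionality.

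We give a short, self-contained proof that needs neither the subroutine nor the residue. We cut the cake into crumbs, reorder them so that the agents nearly agree on every prefix, and apply a standard proportional rule. The only tool is that $n$ homogeneous linear equations in $n+1$ unknowns have a nonzero solution. For every $\epsilon\in(0,1]$, the same proof gives a complete, exactly proportional and $\epsilon$-perfect allocation with $O(n^3/\epsilon)$ queries, improving a second theorem of Mehra and Psomas. With one more rounding argument, we lower the bound for CHB-$n$ to $O(n^3)$. All our protocols are deterministic.
\end{abstract}

\section{Introduction}

In the cake-cutting problem of Steinhaus~\cite{Ste48}, $n$ agents with different tastes share the interval $[0,1]$. A protocol learns their valuations by asking them to cut and evaluate intervals, and its cost is the number of such queries~\cite{RW98,WS07}. This cost depends on the notion of fairness. \emph{Proportionality}, under which everyone values her own piece at $1/n$ or more, can be achieved with $O(n\log n)$ queries~\cite{EP84}. For \emph{envy-freeness}, $\Omega(n^2)$ queries are necessary~\cite{Pro09}, and a recent preprint shows that $O(n^6\log n)$ suffice~\cite{Azi26}.

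Mehra and Psomas~\cite{MP25} placed a hierarchy of notions between these two. Its strongest member, CHB-$n$, says that no agent believes any $t$ other agents to hold more than a $\frac{t}{t+1}$ fraction of the cake. Their main upper bound~\cite[Theorem~4]{MP25} is that a complete CHB-$n$ allocation can be found with $O(n^4)$ queries. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Our contributions}

As Mehra and Psomas observed, it is enough to find a complete allocation that is exactly proportional and in which everyone values every piece at $\frac1{2n}$ or more. We reprove this in Section~\ref{sec:relations}. The difficulty is to meet the exact requirement and the approximate one together.

Their protocol begins with the approximate requirement. It adds $n/3$ phantom agents and calls the $\epsilon$-perfect protocol of Br\^anzei and Miltersen~\cite{BM15}, whose guarantee comes from Alon's topological theorem on splitting necklaces~\cite{Alo87} (see also~\cite[Section~3]{BN22}). The phantoms' pieces form a residue. A modified Last Diminisher procedure then matches the real agents to the other pieces, topping each one up from the residue.

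In Section~\ref{sec:main} we keep an ordinary proportional rule and change the cake instead. The rule makes its $t$-th cut at a point where \emph{some} agent values the cake to the left at exactly $t/n$. Suppose that the agents nearly agree on the value of every prefix. Then \emph{every} agent values that part at about $t/n$, and so values every piece at about $1/n$. The allocation is exactly proportional and nearly perfect, with nothing to repair. To make the agents nearly agree, we cut the cake into small crumbs and reorder them. One lemma of elementary linear algebra supplies the order.

The result is Theorem~\ref{thm:main}: for $\epsilon\in(0,1]$, a complete, proportional and $\epsilon$-perfect allocation can be found with $O(n^3/\epsilon)$ queries. Taking $\epsilon=\frac1{2n}$ gives the $O(n^4)$ bound for CHB-$n$. Sections~\ref{sec:relations} and~\ref{sec:main} contain the entire proof, and invoke no outside theorem.

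The last two sections are not needed for that proof. In Section~\ref{sec:cubic} we choose the crumbs and their order more carefully, and find a complete CHB-$n$ allocation with $O(n^3)$ queries (Theorem~\ref{thm:cubic}). The known lower bound is $\Omega(n^2)$~\cite[Theorem~5]{MP25}. In Section~\ref{sec:clb} we note that Theorem~\ref{thm:main} also replaces the separate, recursive protocol of~\cite[Theorem~7]{MP25}, which uses $O\big(\frac{n^5}{\epsilon}\frac{\ln(1/\epsilon)}{\ln n}\big)$ queries for the same guarantee, and so improves their bound for a relaxation of their second hierarchy.

\subsection{Related work}

Our ingredients are classical. Cutting a cake into crumbs and regrouping them according to their value vectors goes back to the near-exact division of Robertson and Webb~\cite{RW97,RW98}. Lemma~\ref{lem:order} is a form of the Steinitz rearrangement lemma~\cite{Ste13}, and its proof by scaling and passing to a vertex follows Grinberg and Sevast'yanov~\cite{GS80}. Our proportional rule is the variant of Last Diminisher~\cite{Ste48,DS61} in which all marks are made in advance, as in Balkanski et al.~\cite{BBKP14}. Lemma~\ref{lem:piles} is the rounding argument of Beck and Fiala~\cite{BF81} with several colors; see Doerr and Srivastav~\cite{DS03}. What we add is the use of rearrangement as preprocessing for an exactly proportional rule, and the query bounds that follow.

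Alon and Graur~\cite{AG20} obtain nearly perfect partitions without topology, using basic solutions of linear programs and intervals that are small in the sum of the measures. Aziz~\cite{Azi26} adapts their method to Robertson--Webb queries, at a cost logarithmic in the inverse precision; we make no claim that our dependence on $\epsilon$ is optimal. Such partitions could serve in the first phase of~\cite{MP25}, but they do not by themselves give exact proportionality.

Every complete envy-free allocation is CHB-$n$~\cite{MP25}, so the envy-free protocols of 2026 also apply to our problem. These include the single-exponential protocol of Ye and Bai~\cite{YB26}, the elementary protocol of Psomas~\cite{Pso26}, and the polynomial protocols of Mackenzie and Suzuki~\cite{MS26} (randomized) and Aziz~\cite{Azi26} (deterministic). They solve a harder problem, and none of their bounds is $O(n^4)$. We know of no earlier proof of that bound other than the one in~\cite{MP25}.

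\section{Preliminaries}

The cake is $[0,1]$ and the agents are $N=\{1,\dots,n\}$. A \emph{piece} is a finite union of intervals. The valuation $V_i$ of agent $i$ is a non-atomic probability measure on $[0,1]$. Single points therefore have no value, and we disregard shared endpoints. An \emph{allocation} $A=(A_1,\dots,A_n)$ gives disjoint pieces to the agents, and is \emph{complete} if they cover the cake. For $S\subseteq N$, let $A_S=\bigcup_{j\in S}A_j$ and $\bar S=N\setminus S$.

Suppose that the cake has been cut into finitely many intervals, which we call \emph{crumbs}. We identify a set of crumbs with its union. Laying the crumbs end to end in any order gives a \emph{rearranged cake}, again of length $1$. We write $F_i(x)$ for agent $i$'s value of its prefix $[0,x]$. An interval of the rearranged cake is a piece of the original one.

\subsection{Robertson--Webb Model}

A protocol may ask two kinds of queries, both about the original cake:
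\begin{enumerate}
\item $\Eval_i(I)$ reports $V_i(I)$ for an interval $I$.
\item $\Cut_i(a,v)$, for $0\le v\le V_i([a,1])$, reports the leftmost $b\ge a$ with $V_i([a,b])=v$.
\end{enumerate}
Only queries are counted. Computation on the answers is free.

\subsection{Fairness notions}

An allocation $A$ is \textbf{proportional} when $V_i(A_i)\ge\frac1n$ for each $i$, and \textbf{$\epsilon$-perfect} when $|V_i(A_j)-\frac1n|\le\epsilon$ for each $i$ and $j$.

\begin{definition}[CHB-$n$~\cite{MP25}]
An allocation $A$ is CHB-$n$ if $V_i(A_{\bar S})\le\frac{n-|S|}{n-|S|+1}$ whenever $i\in S\subseteq N$.
\end{definition}

\section{Relations Between Fairness Notions}\label{sec:relations}

We need one implication, which is due to Mehra and Psomas.

\begin{claim}\label{claim:chb}
A complete, proportional allocation with $V_i(A_j)\ge\frac1{2n}$ for all $i,j\in N$ is CHB-$n$.
\end{claim}

\begin{proof}
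Let $i\in S$ and $s=|S|$. If $s=n$, then $V_i(A_{\bar S})=0$, as required. Otherwise
\[
V_i(A_S)\ \ge\ \frac1n+\frac{s-1}{2n}\ =\ \frac{s+1}{2n}\ \ge\ \frac1{n-s+1},
\]
because $(s+1)(n-s+1)-2n=(s-1)(n-s-1)\ge0$. Hence $V_i(A_{\bar S})\le\frac{n-s}{n-s+1}$.
\end{proof}

\section{An Algorithm for CHB-\texorpdfstring{$n$}{n}}\label{sec:main}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A positive integer $m$.}
Cut the cake into crumbs at all the points $\Cut_i(0,s/m)$, for $i\in N$ and $0<s<m$.\label{line:cut}\;
Have every agent evaluate every crumb.\label{line:eval}\;
Rearrange the crumbs as in Lemma~\ref{lem:order}. Points below refer to the rearranged cake.\label{line:order}\;
For $i\in N$ and $0<t<n$, find $x_{i,t}$ with $F_i(x_{i,t})=t/n$. Set $x_{i,0}=y_0=0$ and $x_{i,n}=1$.\label{line:mark}\;
\For{$t=1,\dots,n$}{
Among the agents without a piece, choose $i$ with the smallest $x_{i,t}$.\;
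$y_t\gets x_{i,t}$ and $A_i\gets[y_{t-1},y_t]$.\;
}
\Return $A$\;
\caption{Crumble, rearrange, and divide proportionally}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$ and $m=\lceil 2(n+1)/\epsilon\rceil$. Algorithm~\ref{alg:main} returns a complete, proportional and $\epsilon$-perfect allocation after $O(n^3/\epsilon)$ queries. In particular, for $\epsilon=\frac1{2n}$ it returns a complete CHB-$n$ allocation after $O(n^4)$ queries.
\end{theorem}

No crumb has one of the points of line~\ref{line:cut} in its interior, so each crumb is worth at most $1/m$ to every agent. The next lemma provides the order used in line~\ref{line:order}.

\begin{lemma}\label{lem:order}
Suppose that $V_i(c)\le1/m$ for every agent $i$ and crumb $c$. From the values $V_i(c)$ one can compute an order of the crumbs in which $|F_i(x)-F_j(x)|\le\frac{n+1}{m}$ for all $i,j\in N$ and $x\in[0,1]$.
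\end{lemma}

\begin{proof}
We construct sets of crumbs $P_m\supseteq P_{m-1}\supseteq\dots\supseteq P_1$. Each $P_s$ comes with weights $w_c\in(0,1]$, at most $n$ of them below $1$, such that
\begin{equation}\label{eq:level}
\sum_{c\in P_s}w_cV_i(c)=\frac sm\qquad\text{for every }i\in N.
\end{equation}
Let $P_m$ consist of all crumbs, with weight $1$. Given $P_s$ and its weights $w$, consider the polytope
\[
\Big\{u\in[0,1]^{P_s}\ :\ \sum_{c\in P_s}u_cV_i(c)=\frac{s-1}{m}\ \text{ for every }i\in N\Big\}.
\]
It contains $\frac{s-1}{s}w$, so it has a vertex $u$. At most $n$ coordinates of $u$ lie strictly between $0$ and $1$. Otherwise the $n$ equations $\sum_c d_cV_i(c)=0$ would have a nonzero solution $d$ supported on those coordinates, and both $u+\lambda d$ and $u-\lambda d$ would lie in the polytope for small $\lambda>0$. Let $P_{s-1}$ be the support of $u$, with weights $u$.

Raising all the weights in~\eqref{eq:level} to $1$ adds at most $n/m$, so
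\[
\frac sm\ \le\ V_i(P_s)\ \le\ \frac{s+n}{m}\qquad\text{for every }i\in N.
\]
This also holds for $P_0=\emptyset$. Now lay out $P_1$, then $P_2\setminus P_1$, and so on. Any prefix $[0,x]$ contains $P_{s-1}$ and is contained in $P_s$ for some $s\in\{1,\dots,m\}$. All agents therefore value it between $\frac{s-1}{m}$ and $\frac{s+n}{m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We count the queries and then check the allocation.

\medskip\noindent\textbf{Query complexity.}
Line~\ref{line:cut} asks $n(m-1)$ queries and creates at most $nm$ crumbs, so line~\ref{line:eval} asks at most $n^2m$. Each mark in line~\ref{line:mark} takes one query. Indeed, the known values identify the first crumb at whose right end $F_i\ge t/n$. If $a$ is its left endpoint in the original cake, and the crumbs placed before it are worth $v$ to agent $i$, then $\Cut_i(a,t/n-v)$ returns the required point of that crumb. No other line asks a query. The total is $O(n^2m)=O(n^3/\epsilon)$.

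\medskip\noindent\textbf{Correctness.}
Let $i$ be the agent chosen in round $t$. If $t>1$, she was also a candidate in round $t-1$, so $y_{t-1}\le x_{i,t-1}$; for $t=1$ both sides are $0$. Thus
\[
y_{t-1}\ \le\ x_{i,t-1}\ <\ x_{i,t}\ =\ y_t .
\]
The cuts increase from $y_0=0$ to $y_n=1$, so $A$ is a complete allocation. Moreover $A_i$ contains $[x_{i,t-1},x_{i,t}]$, which is worth $1/n$ to $i$, so $A$ is proportional. So far the order of the crumbs has played no role.

For each $t\in\{0,\dots,n\}$, some agent $i$ has $F_i(y_t)=t/n$. By Lemma~\ref{lem:order}, every agent $j$ has $|F_j(y_t)-t/n|\le\frac{n+1}{m}\le\epsilon/2$. Her value $F_j(y_t)-F_j(y_{t-1})$ for the $t$-th piece is therefore within $\epsilon$ of $1/n$, and $A$ is $\epsilon$-perfect. When $\epsilon=\frac1{2n}$, Claim~\ref{claim:chb} shows that $A$ is CHB-$n$.
\end{proof}

\section{A Faster Algorithm for CHB-\texorpdfstring{$n$}{n}}\label{sec:cubic}

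For $\epsilon=\frac1{2n}$, the cost of Algorithm~\ref{alg:main} comes from evaluating $O(n^3)$ crumbs. Here we manage with $O(n^2)$ crumbs, by making each one small in the \emph{sum} of the valuations. Only the first three lines of the algorithm change.

\begin{theorem}\label{thm:cubic}
A deterministic protocol finds a complete CHB-$n$ allocation with $O(n^3)$ queries.
\end{theorem}

The following lemma takes the place of Lemma~\ref{lem:order}.

\begin{lemma}\label{lem:piles}
Suppose that $\sum_{i\in N}V_i(c)\le\eta$ for every crumb $c$, and let $k$ be a positive integer. From the values $V_i(c)$ one can compute a partition of the crumbs into piles $B_1,\dots,B_k$ with $|V_i(B_\ell)-\frac1k|\le2\eta$ for all $i$ and $\ell$.
\end{lemma}

\begin{proof}
We maintain variables $w_{c,\ell}\in[0,1]$ with $\sum_\ell w_{c,\ell}=1$ for each crumb $c$, starting from $w_{c,\ell}=1/k$. A variable is \emph{fractional} if it lies in $(0,1)$; the others are never changed again. Let $L_{i,\ell}=\sum_c w_{c,\ell}V_i(c)$. Call the pair $(i,\ell)$ \emph{heavy} if
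\[
\sum_{c\,:\,w_{c,\ell}\text{ is fractional}}V_i(c)\ >\ 2\eta .
\]

Suppose that $f>0$ variables are fractional. The left-hand sides above, summed over all pairs, total at most $f\eta$. Hence fewer than $f/2$ pairs are heavy. A crumb with one fractional variable has at least two, so there are at most $f/2$ such crumbs. Preserving $\sum_\ell w_{c,\ell}$ for these crumbs and $L_{i,\ell}$ for the heavy pairs thus imposes fewer than $f$ homogeneous linear equations on a change of the $f$ fractional variables. Move along a nonzero solution until one of these variables reaches $0$ or $1$. Repeat until none is fractional, and let $B_\ell=\{c:w_{c,\ell}=1\}$.

At the first moment when $(i,\ell)$ is not heavy, $L_{i,\ell}$ still equals $1/k$. Afterwards only the variables that are fractional at that moment can move, each by at most $1$. So the final value $L_{i,\ell}=V_i(B_\ell)$ is within $2\eta$ of $1/k$.
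\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Let $m=120n^2$. Collect the marks $\Cut_i(0,s/m)$ for $i\in N$ and $0<s<m$, sort them with multiplicity, and cut only at every $n$-th mark. This creates at most $m$ crumbs, each with fewer than $n$ marks in its interior. An agent with $r$ marks in the interior of a crumb values it at no more than $(r+1)/m$. Hence $\sum_iV_i(c)\le 2n/m=\frac1{60n}$ for every crumb $c$.

Have every agent evaluate every crumb, and apply Lemma~\ref{lem:piles} with $k=5n$ and $\eta=\frac1{60n}$. The piles satisfy
\[
\frac{5}{30n}\ \le\ V_i(B_\ell)\ \le\ \frac{7}{30n}\qquad\text{for all $i$ and $\ell$}.
\]
Lay out the piles one after another, and run Algorithm~\ref{alg:main} from line~\ref{line:mark} onward.

\medskip\noindent\textbf{Query complexity.}
We ask $n(m-1)$ initial cuts, at most $nm$ evaluations, and $n(n-1)$ final cuts. The total is $O(n^3)$.

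\medskip\noindent\textbf{Correctness.}
As shown in Section~\ref{sec:main}, the allocation is complete and proportional for any order of the crumbs. Each $A_j$ is an interval of the rearranged cake worth at least $1/n$ to its owner. Four piles are worth at most $\frac{28}{30n}<\frac1n$ to her. So $A_j$ overlaps at least five piles, and contains all of them except possibly the first and the last. Every agent therefore values $A_j$ at $3\cdot\frac5{30n}=\frac1{2n}$ or more, and Claim~\ref{claim:chb} applies.
\end{proof}

\section{An Algorithm for a Relaxation of CLB-\texorpdfstring{$n$}{n}}\label{sec:clb}

Mehra and Psomas also study Complement Linearly Bounded (CLB) allocations. In their approximate version, an allocation is $\delta$-CLB-$n$ if it is proportional and $V_i(A_{\bar S})\le(1+\delta)\frac{n-|S|}{n}$ whenever $i\in S\subseteq N$ and $|S|\ge2$. Their second protocol finds one with $O\big(\frac{n^6}{\delta}\frac{\ln(n/\delta)}{\ln n}\big)$ queries. Algorithm~\ref{alg:main} handles this notion without modification.

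\begin{corollary}
For every $\delta\in(0,1]$, a complete $\delta$-CLB-$n$ allocation can be found with $O(n^4/\delta)$ queries.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon=\delta/n$, and sum $V_i(A_j)\le\frac{1+\delta}{n}$ over $j\notin S$.
\end{proof}

\end{document}
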